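\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage{hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{{\cal U}}
\newcommand{\cV}{{\cal V}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cT}{{\cal T}}
\newcommand{\HS}{{\rm HS}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\bf \Large The uniqueness threshold for Riccati equations arising in abstract hyperbolic control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the integral Riccati equation of a finite horizon, possibly nonautonomous, regulator problem with an admissible unbounded control operator. The gain is defined by the Lebesgue extension, and the state weights are compact, with eigenvalues bounded by a non-increasing sequence $\sigma_n\to0$. If $\sum\sqrt{\sigma_n}/n<\infty$, the optimal cost operator is the only non-negative solution; no a priori bound on the gain is assumed. This condition is optimal. Whenever the series diverges, the wave equation with Dirichlet control, in any smooth bounded domain, admits a final weight with eigenvalues at most $\sigma_n$ for which there is a continuum of non-negative solutions. Uniqueness also fails for explicit weights: for the wave equation with generator $A$, no running state cost and final weight $\log^{-\gamma}(2+|A|)$, $\gamma>1$, the non-negative solution is unique if and only if $\gamma>2$.
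\end{abstract}

\section*{0\quad Introduction}
Fix $T>0$ and two Hilbert spaces $H$, $U$. Given $s\in[0,T[$ and $x\in H$, we want to minimize over $u\in L^2(s,T;U)$ the cost
\begin{equation}\label{J}
J_s(x,u)=\int_s^T\big(\|M(r)^{1/2}y(r)\|_H^2+\|u(r)\|_U^2\big)\,dr+\|P_T^{1/2}y(T)\|_H^2,
\end{equation}
where $y$ is the mild solution of $y'=A(t)y+B(t)u$, $y(s)=x$, that is,
\begin{equation}\label{state}
y(t)=U(t,s)x+\int_s^tU(t,r)B(r)u(r)\,dr,\qquad t\in[s,T].
\end{equation}
The weights $M(r)$ and $P_T$ are bounded and non-negative. The operators $B(r)$ may be unbounded, but they are {\em admissible}: square integrable controls produce continuous states. This is the usual abstract model for boundary control of wave, plate and Schr\"odinger equations \cite{LT}. The minimum of \eqref{J} has the form $\langle P(s)x,x\rangle_H$. One expects the optimal cost operator $P$ to be the unique non-negative solution of the Riccati equation
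\begin{equation}\label{DRE}
Q'(t)+A(t)^*Q(t)+Q(t)A(t)+M(t)=Q(t)B(t)B(t)^*Q(t),\qquad Q(T)=P_T,
\end{equation}
or of its integral version
\begin{equation}\label{IRE}
\begin{split}
\langle Q(s)x,x\rangle_H={}&\|P_T^{1/2}U(T,s)x\|_H^2+\int_s^T\|M(r)^{1/2}U(r,s)x\|_H^2\,dr\\
&-\int_s^T\|B(r)^*Q(r)U(r,s)x\|_U^2\,dr .
\end{split}
\end{equation}
The aim of this paper is to find out when this expectation is correct. Suppose that the eigenvalues of the weights are bounded by a non-increasing sequence $\sigma_n\to0$, and let $B^*$ be understood through its Lebesgue extension. We show the following.
\begin{description}
\item[(i)] If $\sum\sqrt{\sigma_n}/n<\infty$, then for every admissible system $P$ is the only non-negative, weakly continuous solution of \eqref{IRE}. All that is asked of the gain $B^*Q$ is that the last term of \eqref{IRE} be defined.
\item[(ii)] If $\sum\sqrt{\sigma_n}/n=\infty$, this conclusion is false. For the wave equation with Dirichlet control in any smooth bounded domain, with $M=0$ and a suitable $P_T$, there is a continuum of non-negative, norm continuous solutions.
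\item[(iii)] For the same equation, with $M=0$ and $P_T=\log^{-\gamma}(2+|A|)$, $\gamma>1$, the operator $P$ is always a solution. It is the only non-negative one if $\gamma>2$, and one of a continuum if $\gamma\le2$.
\end{description}
The precise statements are in Section \ref{main}.

The uniqueness theorems known to us for unbounded $B$ restrict the gain of the competing solution in advance. For autonomous hyperbolic systems with smoothing weights, uniqueness is proved among solutions with bounded gain; see \cite{DLT} and \cite[Chapters 8 and 9]{LT}. The smoothing assumption was weakened in \cite{T}, under additional regularity of the dynamics, and there the gain is unbounded. Without smoothing, $B^*P$ may be undefined unless $B^*$ is extended \cite{WZ}. For coupled hyperbolic-parabolic systems with $P_T=0$, uniqueness holds among solutions whose gain is bounded on the domain of a fractional power of $A$ \cite{ABu}. In the infinite horizon theory of well-posed systems, the solvability of the closed loop equation is part of the notion of admissible solution \cite{Mik}.

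Our starting point is the paper of Acquistapace and Bartaloni \cite{AB} on nonautonomous parabolic problems with a non-smoothing final weight. They look for uniqueness under the same assumptions that give existence, by comparing an arbitrary solution $Q$ with $P$. The inequality $Q\le P$ is based on the fundamental identity, and the opposite one on the closed loop equation for $Q$. They suggest that this approach may improve the uniqueness theorems for other classes of systems, among which they list the hyperbolic one. Statement (i) is such an improvement, and (ii) shows that it is the best possible in terms of eigenvalues. In particular, existence and uniqueness do not go together in this class, since $P$ solves \eqref{IRE} as soon as $\sum\sigma_n/n<\infty$. The additional solutions in (ii) and (iii) still satisfy the fundamental identity; it is the closed loop equation that breaks down. We use no result of \cite{AB}, whose control operators are in general not admissible.

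The method is as follows. Given a solution $Q$, we try to construct the loop operator $F:u\mapsto B^*Qy$. The Riccati equation determines the parts of $F$ which map the past into the future, and the non-negativity of $Q$ bounds them. Under the assumption in (i) these parts can be summed along a suitable dyadic decomposition of $[0,T]$. The sum is compact, and the Fredholm alternative closes the loop. For (ii) and (iii) we first construct a causal operator which is almost isometric, acts almost as the identity on short pulses, and is not surjective. We then correct it by a contraction argument, so that it becomes the operator $1+F$ of an exact solution with the prescribed final datum.

Several ideas come from elsewhere. The relation between Riccati equations and causal factorization is classical, see e.g.\ \cite{Mil}, and our existence statement rests on the factorization theorem of Gohberg and Krein \cite{GK}. The non-surjective operator is modelled on Larson's theorem \cite{La}, based on \cite{An}, that continuous nests of different multiplicity are similar; we give a direct construction, because we need quantitative information. Its building block is a version of the standard example showing that triangular truncation is unbounded \cite{GK}, \cite{D}.

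\section{Assumptions and main results}\label{main}
The spaces $H$ and $U$ are complex and separable. We write $\Sigma^+(H)$ for the set of bounded non-negative operators on $H$, and $s_1(S)\ge s_2(S)\ge\dots$ for the singular values of a compact operator $S$. We set $\cU=L^2(0,T;U)$ and denote by $E_I$ the multiplication by the characteristic function $\chi_I$ of an interval $I$. Moreover
$$E_t^-=E_{[0,t]},\qquad E_t^+=E_{[t,T]},\qquad \cU_t=E_t^+\cU=L^2(t,T;U).$$

\begin{hypothesis}\label{h1}
$\{U(t,s)\}_{0\le s\le t\le T}$ is a strongly continuous evolution operator in $H$.
\end{hypothesis}

\begin{hypothesis}\label{h2}
$\{L_t\}_{t\in[0,T]}\subset\cL(\cU,H)$ is a strongly continuous family such that
$$L_tE_r^-=U(t,r)L_r,\qquad 0\le r\le t\le T.$$
\end{hypothesis}
Here $L_tu$ stands for $\int_0^tU(t,r)B(r)u(r)\,dr$, so that \eqref{state} reads $y(t)=U(t,s)x+L_tu$, $u\in\cU_s$. This is the standard description of a nonautonomous admissible system \cite{S}. In the autonomous case it amounts to the trace condition
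$$\int_0^T\|B^*e^{tA^*}z\|_U^2\,dt\le c\|z\|_H^2\qquad\forall z\in D(A^*).$$

\begin{hypothesis}\label{h3}
The operators $P_T$ and $M(t)$ are compact and belong to $\Sigma^+(H)$, and $M(\cdot)$ is strongly continuous. There is a positive non-increasing sequence $\sigma_n\to0$ such that
$$s_n(P_T)\le\sigma_n,\qquad s_n(M(t))\le\sigma_n\qquad\forall n\ge1,\quad\forall t\in[0,T].$$
\end{hypothesis}

We now give a meaning to the gain. For $h>0$ set
\begin{equation}\label{Bh}
B_h(t)^*z=\frac1h\int_{I_{t,h}}[L_t^*z](r)\,dr,\qquad I_{t,h}=[t-h,t]\cap[0,T],\quad z\in H.
\end{equation}
If $z:[s,T]\to H$ is weakly continuous, we define
\begin{equation}\label{gain}
B^*z=\lim_{h\to0^+}B_h(\cdot)^*z(\cdot)\quad\textrm{in }L^2(s,T;U),
\end{equation}
whenever the limit exists. In the autonomous case $B_h(t)^*z=B^*\frac1h\int_0^he^{rA^*}z\,dr$ for $t\ge h$. Thus \eqref{gain} is the Lebesgue extension of $B^*$ introduced by Weiss \cite{W}, taken in the mean square sense. It has its usual value when $z\in L^2(s,T;D(A^*))$.

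\begin{definition}\label{defsol}
A solution of \eqref{IRE} is a weakly continuous map $Q:[0,T]\to\Sigma^+(H)$ such that, for all $s\in[0,T]$ and $x\in H$, the gain $B^*Q(\cdot)U(\cdot,s)x$ exists and \eqref{IRE} holds.

We say that $Q$ satisfies the fundamental identity if, for all $s$, $x$ and $u\in\cU_s$, the gain $B^*Qy$ exists along the corresponding state $y$, and
\begin{equation}\label{FI}
J_s(x,u)=\langle Q(s)x,x\rangle_H+\|u+B^*Qy\|_{\cU_s}^2.
\end{equation}
\end{definition}
Note that solutions are non-negative by definition, and that \eqref{IRE} is the case $u=0$ of \eqref{FI}. Our first result holds for all admissible systems.

\begin{theorem}\label{unique}
Assume Hypotheses \ref{h1}, \ref{h2} and \ref{h3}.
\begin{description}
\item[(a)] If $\sum\sigma_n/n<\infty$, then $P$ is a solution of \eqref{IRE} and satisfies the fundamental identity. In particular, the optimal control is the only $u\in\cU_s$ such that $u=-B^*Py$.
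\item[(b)] If $\sum\sqrt{\sigma_n}/n<\infty$, then $P$ is the only solution of \eqref{IRE}.
\end{description}
\end{theorem}

Next, let $\Omega$ be a bounded Euclidean domain of any dimension, with $C^\infty$ boundary, and let $\Gamma_0$ be a non-empty open subset of $\partial\Omega$. Consider
\begin{equation}\label{wave}
w_{tt}=\Delta w\ \textrm{ in }\Omega,\qquad w=u\ \textrm{ on }\Gamma_0,\qquad w=0\ \textrm{ on }\partial\Omega\setminus\Gamma_0 .
\end{equation}
Here $U=L^2(\Gamma_0)$ and $y=(w,w_t)\in H=L^2(\Omega)\times H^{-1}(\Omega)$. If ${\cal A}=-\Delta$ with Dirichlet conditions, we norm $H^{-1}(\Omega)$ by $\|{\cal A}^{-1/2}\cdot\|_{L^2}$. The generator $A$ is then skew-adjoint, and $|A|={\cal A}^{1/2}\oplus{\cal A}^{1/2}$. Hypotheses \ref{h1} and \ref{h2} hold by \cite{LLT}.

\begin{theorem}\label{nonunique}
Consider system \eqref{wave}, with any $T>0$ and with $M=0$.
\begin{description}
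\item[(a)] Let $\sigma_n\to0$ be positive and non-increasing, with $\sum\sqrt{\sigma_n}/n=\infty$. Then there is a compact $P_T\in\Sigma^+(H)$, with $s_n(P_T)\le\sigma_n$ for all $n$, for which \eqref{IRE} has a continuum of solutions.
\item[(b)] Equation \eqref{IRE} has a continuum of solutions for every compact $P_T\in\Sigma^+(H)$ such that, for some $c>0$ and $\gamma>1$,
$$P_T\ge c\,\log^{-2}(2+|A|),\qquad s_n(P_T)=O(\log^{-\gamma}n).$$
\end{description}
In both cases $P$ is a solution, and the continuum can be chosen to consist of solutions which belong to $C([0,T],\cL(H))$ and satisfy the fundamental identity.
\end{theorem}

By Weyl's law, the $n$-th eigenvalue of $|A|$ is comparable to a positive power of $n$. Hence the two theorems give:

\begin{corollary}\label{cor}
For system \eqref{wave} with $M=0$ and $P_T=\log^{-\gamma}(2+|A|)$, $\gamma>1$, the operator $P$ is a solution of \eqref{IRE}. It is the only one if and only if $\gamma>2$.
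\end{corollary}

\begin{remark}{\em
Let $Q\ne P$ be one of the solutions constructed in Theorem \ref{nonunique}. By \eqref{FI} we have $Q\le P$, and the closed loop equation $u=-B^*Qy$ has no solution in $\cU_s$ when $Q(s)x\ne P(s)x$. The differential equation does not rule out $Q$ either. Indeed, if $x,z$ are finite sums of eigenvectors of $A$, then \eqref{IRE} shows that $\langle Q(\cdot)x,z\rangle_H$ is absolutely continuous and that \eqref{DRE}, tested on $x$ and $z$, holds almost everywhere.}
\end{remark}

\section{Auxiliary results}
The letter $c$ denotes constants which may change from line to line, and $1$ denotes the identity. An operator $S$ on $\cU$ is {\em causal} if $E_t^-SE_t^+=0$ for all $t$, and {\em anticausal} if $S^*$ is causal. We say that $S$ {\em has no feedthrough} if
$$\omega(S,h):=\sup\big\{h^{-1/2}\|S(\chi_Iv)\|_{\cU}:\ |I|=h,\ \|v\|_U\le1\big\}\to0\quad\textrm{as }h\to0^+.$$
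A compact operator $S$ has no feedthrough, since $\|SE_I\|\to0$ uniformly as $|I|\to0$. The same terms will be used on other time intervals.

The Macaev ideal consists of the compact operators such that $\|S\|_\omega:=\sum s_n(S)/n<\infty$. If $S$ is a Hilbert--Schmidt operator on $\cU$ with kernel $S(t,r)$, we denote by $\cT S$ the operator with kernel $\chi_{\{t>r\}}S(t,r)$; thus $\|\cT S\|_\HS\le\|S\|_\HS$. We need two classical facts, due to Macaev and to Gohberg and Krein; see \cite[Chapters III and IV]{GK} and also \cite{D}.

\begin{theorem}\label{GK}
\begin{description}
\item[(i)] The map $\cT$ extends by continuity to the Macaev ideal, and $\|\cT S\|\le c\|S\|_\omega$ with an absolute constant $c$. The operator $\cT S$ is compact and causal, and $S-\cT S$ is anticausal.
\item[(ii)] If $K\in\Sigma^+(\cU)$ and $\|K\|_\omega<\infty$, there is a compact causal operator $F$ such that $1+K=(1+F)^*(1+F)$.
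\end{description}
\end{theorem}

For $\gamma>0$ we shall also use the complete ideal norms
$$\|S\|_{(\gamma)}=\sup_{n\ge1}\ \frac{\log^\gamma(en)}n\sum_{k=1}^ns_k(S),$$
which are equivalent to $\sup_n\log^\gamma(en)s_n(S)$.

\begin{lemma}\label{ideals}
For $\gamma,\gamma'>0$, $\theta\in\,]0,1[$ and $\beta>1$ we have, with constants depending only on the exponents,
\begin{gather*}
\|S\|\le\|S\|_{(\gamma)}\le c\|S\|_\HS,\qquad\|S\|_{(\theta\gamma)}\le\|S\|^{1-\theta}\|S\|_{(\gamma)}^\theta,\\
\|SS'\|_{(\gamma+\gamma')}\le c\|S\|_{(\gamma)}\|S'\|_{(\gamma')},\qquad\|\cT S\|_{(\beta-1)}\le c\|S\|_{(\beta)}.
\end{gather*}
\end{lemma}
\begin{proof}
The first three estimates follow from the definition and from the inequalities $s_n(S)\le n^{-1/2}\|S\|_\HS$ and $s_{2n-1}(SS')\le s_n(S)s_n(S')$. For the last one, fix $n$ and let $m=\lceil\sqrt n\,\rceil$. Using the Schmidt expansion, write $S=S_1+S_2$ with $s_k(S_2)=\min\{s_k(S),s_m(S)\}$ and $\|S_1\|_\HS\le\sqrt m\,\|S\|$. By Theorem \ref{GK}(i),
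$$s_n(\cT S)\le\sqrt{\frac mn}\,\|S\|+c\Big(s_m(S)\log(em)+\sum_{k>m}\frac{s_k(S)}k\Big)\le c\|S\|_{(\beta)}\log^{1-\beta}(en).$$
\end{proof}

From now on Hypotheses \ref{h1}, \ref{h2} and \ref{h3} are in force. Expanding the cost, we have for $u\in\cU_s$
\begin{equation}\label{expand}
J_s(x,u)=\langle\Lambda(s)x,x\rangle_H+2\,{\rm Re}\,\langle b_sx,u\rangle_{\cU}+\langle(1+K)u,u\rangle_{\cU},
\end{equation}
where, the integrals being weak,
\begin{align*}
\Lambda(s)&=U(T,s)^*P_TU(T,s)+\int_s^TU(r,s)^*M(r)U(r,s)\,dr,\\
b_s&=E_s^+\Big[L_T^*P_TU(T,s)+\int_s^TL_r^*M(r)U(r,s)\,dr\Big],\\
K&=L_T^*P_TL_T+\int_0^TL_r^*M(r)L_r\,dr.
\end{align*}
Hypothesis \ref{h2} gives $L_rE_t^+=0$ for $r\le t$, and consequently
\begin{equation}\label{bid}
E_t^+b_s=b_tU(t,s)\quad(s\le t),\qquad b_tL_t=E_t^+KE_t^-.
\end{equation}
Setting $k(I)=\|E_IKE_I\|$, we also have, for every interval $I\subseteq[0,t]$,
\begin{equation}\label{LamK}
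\|\Lambda(t)^{1/2}L_tE_Iu\|_H\le\|K^{1/2}E_Iu\|_{\cU}\le k(I)^{1/2}\|u\|_{\cU}.
\end{equation}

\begin{lemma}\label{partitions}
The operator $K$ is compact. If $\sum\sigma_n/n<\infty$, then $\|K\|_\omega<\infty$. If $\sum\sqrt{\sigma_n}/n<\infty$, there are partitions $\pi_j$ of $[0,T]$ into $2^j$ intervals, each obtained by splitting in two the intervals of the preceding one, such that
$$\sum_{j=0}^\infty k_j^{1/2}<\infty,\qquad k_j:=\max_{I\in\pi_j}k(I).$$
\end{lemma}
\begin{proof}
The positive parts $(P_T-\sigma_n)^+$ and $(M(r)-\sigma_n)^+$ have rank less than $n$. Using them in place of $P_T$ and $M(r)$ in the definition of $K$, we get an operator $K_n\ge0$ with trace at most $cn$ and with $\|K-K_n\|\le c\sigma_n$. Hence $K$ is compact and $s_{n^2}(K)\le c(n^{-1}+\sigma_n)$. Grouping the indices between consecutive squares, we see that for $p=1$ and $p=1/2$ the convergence of $\sum\sigma_n^p/n$ implies that of $\sum s_n(K)^p/n$.

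Let $\varphi_n$ be orthonormal eigenvectors of $K$ corresponding to the non-zero $s_n(K)$. The formula $\mu(I)=|I|+\sum n^{-2}\|E_I\varphi_n\|^2$ defines a finite measure without atoms, and
$$k(I)\le\|K\|\,n^2\mu(I)+s_n(K)\qquad\forall n\ge1.$$
Let $\pi_j$ consist of $2^j$ intervals of equal $\mu$-measure. With $n=\lfloor2^{j/4}\rfloor$ we find $k_j\le c\,2^{-j/2}+s_{\lfloor2^{j/4}\rfloor}(K)$. The last assertion follows by Cauchy's condensation test.
\end{proof}

If $0\le Q(t)\le\Lambda(t)$, then \eqref{Bh} and \eqref{LamK} give
\begin{equation}\label{edge}
\|B_h(t)^*Q(t)\|\le c\,h^{-1/2}k(I_{t,h})^{1/2}=o(h^{-1/2}),\quad\textrm{uniformly in }t.
\end{equation}
So a time interval of length $h$ does not contribute to the limit defining $B^*Qy$. In particular, we may regard the problem on $[a,T]$ as a problem in its own right, with control space $\cU_a$, without changing the gains.

The next lemma turns the Riccati equation into an algebraic identity.

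\begin{lemma}\label{gainlemma}
Let $\Psi_s\in\cL(H,\cU_s)$, $s\in[0,T]$, and let $F\in\cL(\cU)$ be causal and without feedthrough. Assume that
\begin{equation}\label{PsiF}
E_t^+\Psi_s=\Psi_tU(t,s),\qquad\Psi_tL_t=E_t^+FE_t^-,\qquad0\le s\le t\le T,
\end{equation}
and that $Q(s):=\Lambda(s)-\Psi_s^*\Psi_s$ is non-negative and weakly continuous. Set $X=1+F$.
\begin{description}
\item[(i)] The gain $B^*Q(\cdot)U(\cdot,s)x$ exists and equals $E_s^+(b_s-F^*\Psi_s)x$.
\item[(ii)] Suppose in addition that
\begin{equation}\label{key}
E_s^+X^*\Psi_s=b_s\qquad\forall s\in[0,T].
\end{equation}
Then $X^*X=1+K$, and $B^*Qy=\Psi_sx+Fu$ along every state. Moreover $Q$ is a solution of \eqref{IRE} and satisfies the fundamental identity.
\end{description}
\end{lemma}
We prove this lemma in Appendix \ref{A}.

The last lemma contains what we need to know about the wave equation. On $L^2(0,1)$ let $e_m(r)=e^{2\pi imr}$, $m\in\mathbb Z$, and define the compact operator $\varrho$ by
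$$\varrho\,e_m=\frac{e_m}{\log(2+|m|)}.$$
Note that $\|\varrho\|_{(1)}<\infty$. We identify $L^2(a,T)$ unitarily with $L^2(0,1)$ by the increasing affine change of variable.

\begin{lemma}\label{wavelemma}
Consider system \eqref{wave}, fix $u_0\in C_c^\infty(\Gamma_0)$ with $\|u_0\|_U=1$, and define $\iota:L^2(a,T)\to\cU_a$ by $\iota f=f\,u_0$. If $T-a$ is small enough, there is $R\in\cL(L^2(a,T),H)$ such that $R^*L_T-\iota^*$ is a Hilbert--Schmidt operator on $\cU_a$, and
\begin{equation}\label{logest}
\|\varrho R^*z\|\le c\,\|\log^{-1}(2+|A|)z\|_H\qquad\forall z\in H.
\end{equation}
\end{lemma}
We prove this lemma in Appendix \ref{B}.

\section{Proof of the main results}
\subsection{Proof of Theorem \ref{unique}}
We shall use the following remark twice. If $F$ is compact and causal, $X=1+F$ and $X^*X=1+K$, then $X$ is injective and maps $\cU_s$ into itself. By the Fredholm alternative,
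\begin{equation}\label{onto}
X\cU_s=\cU_s\qquad\forall s\in[0,T].
\end{equation}

{\bf (a)} By Lemma \ref{partitions} and Theorem \ref{GK}(ii) we have $1+K=X^*X$, with $F=X-1$ compact and causal. By \eqref{onto}, $(X^*)^{-1}$ is anticausal. Define
\begin{equation}\label{PsiP}
\Psi_s=E_s^+(X^*)^{-1}b_s .
\end{equation}
Every anticausal $S$ satisfies $E_t^+S=E_t^+SE_t^+$. This gives \eqref{key} and, by \eqref{bid}, the first identity in \eqref{PsiF}. It also gives the second one:
$$\Psi_tL_t=E_t^+(X^*)^{-1}(1+K)E_t^-=E_t^+XE_t^-=E_t^+FE_t^-.$$
Now \eqref{expand} becomes
$$J_s(x,u)=\langle\Lambda(s)x,x\rangle_H-\|\Psi_sx\|^2+\|\Psi_sx+Xu\|^2,$$
so that $P(s)=\Lambda(s)-\Psi_s^*\Psi_s$ by \eqref{onto}. Since $s\mapsto\Psi_sx$ is continuous, $P$ is weakly continuous. Lemma \ref{gainlemma}(ii) gives the result.

\medskip
{\bf (b)} Let $Q$ be any solution, and set $\Psi_sx=B^*Q(\cdot)U(\cdot,s)x$. By \eqref{IRE} and the non-negativity of $Q$,
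\begin{equation}\label{dom}
\|\Psi_sx\|\le\|\Lambda(s)^{1/2}x\|_H,\qquad Q(s)=\Lambda(s)-\Psi_s^*\Psi_s .
\end{equation}
The first identity in \eqref{PsiF} holds by the definition of $\Psi_s$. We have to construct $F$. With the partitions of Lemma \ref{partitions}, put
$$F_j=\sum_{[p,q]\in\pi_j}\Psi_qL_qE_{[p,q]}.$$
Each term is causal, and it is compact by \eqref{dom} and \eqref{LamK}. If $m$ is the point of $\pi_{j+1}$ which splits $[p,q]$, then
$$\Psi_qL_qE_{[p,m]}=\Psi_qU(q,m)L_mE_{[p,m]}=E_q^+\Psi_mL_mE_{[p,m]}.$$
Therefore
$$F_{j+1}-F_j=\sum_{[p,q]\in\pi_j}E_{[m,q]}\Psi_mL_mE_{[p,m]}.$$
This sum is block diagonal with respect to $\pi_j$. By \eqref{dom} and \eqref{LamK}, its norm is at most $k_j^{1/2}$. Hence $F_j$ converges in norm to a compact causal operator $F$.

Fix $t$, and let $[p,q]\in\pi_j$ contain $t$. An interval $I$ of $\pi_j$ to the left of $p$ contributes $\Psi_tL_tE_I$ to $E_t^+F_jE_t^-$, and those to the right of $q$ contribute nothing. Thus
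$$E_t^+F_jE_t^--\Psi_tL_t=\Psi_qL_qE_{[p,t]}-\Psi_tL_tE_{[p,t]},$$
and the right-hand side has norm at most $2k_j^{1/2}$. Letting $j\to\infty$ we get the second identity in \eqref{PsiF}.

Lemma \ref{gainlemma}(i) now yields $\Psi_s=E_s^+(b_s-F^*\Psi_s)$, which is \eqref{key}. By part (ii) of that lemma, $X^*X=1+K$ and
$$J_s(x,u)=\langle Q(s)x,x\rangle_H+\|\Psi_sx+Xu\|^2\qquad\forall u\in\cU_s.$$
By \eqref{onto} the last term vanishes for some $u$. Minimizing over $u$, we obtain $Q(s)=P(s)$. \qed

\subsection{A loop which cannot be closed}
To prove Theorem \ref{nonunique} we need an operator $X$ for which \eqref{onto} fails. In this subsection we construct a first approximation of it on $\cV=L^2(0,1)$. We fix $\beta\in\,]1,2[$.

\begin{proposition}\label{loop}
Let $\delta\in\,]0,1]$. There are $X_0,Y_0,Y_1\in\cL(\cV)$, of norm at most $2$, and a compact operator $D$ on $\cV$, such that $X_0$ is causal, $X_0-1$ has no feedthrough, $Y_0$ is anticausal, $Y_1$ is injective, and
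\begin{equation}\label{loopeq}
X_0^*Y_0=1,\qquad X_0^*Y_1=0,\qquad\|X_0-Y_0-Y_1D\|_{(\beta)}\le\delta .
\end{equation}
In addition, either one of the following conditions may be imposed:
\begin{description}
\item[(I)] $s_n(D)\le\delta\lambda_n$ for all $n$, where $\lambda_n$ is a given positive non-increasing sequence with $\sum\lambda_n/n=\infty$;
\item[(II)] $\|Df\|\le\delta\|\varrho f\|$ for all $f\in\cV$.
\end{description}
\end{proposition}

We work with two channels, that is, in $\cV\oplus\cV=L^2(0,1;\mathbb C^2)$, and denote by $\iota_1,\iota_2$ the two inclusions of $\cV$. The operators in the next lemma move a fixed fraction of the second channel into a high frequency band of the first one. Their infinite product will empty the second channel.

\begin{lemma}\label{blocks}
Let $\eps\in\,]0,1]$. For every large $n$ let $1\ge c_1\ge\dots\ge c_n\ge0$ be numbers, depending on $n$, such that
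$$\sum_{l=1}^n\frac{c_l}l=2\pi\eps,\qquad c_1\to0\quad\textrm{as }n\to\infty,$$
and set $c_l=0$ for $l>n$. Then there are causal operators $S_n$ on $\cV\oplus\cV$, with causal inverse and with $S_n-1$ Hilbert--Schmidt, such that, setting $W_n=S_n^*S_n-1$:
\begin{description}
\item[(i)] $s_{2l-1}(W_n)\le8c_l$ for all $l$;
\item[(ii)] $\|\iota_1^*W_n\iota_1\|_{(\beta)}\to0$;
\item[(iii)] $\|W_n\iota_1(1-\Pi_n)\|_\HS\to0$, where $\Pi_n$ is the orthogonal projection onto the span of $\{e_m:|m-n^4|\le n^3\}$;
\item[(iv)] $\|(S_n-1)\iota_1\chi_I\|\le4n^{-1}|I|^{1/2}$ for every interval $I$, and $(S_n-1)\iota_1\to0$ strongly;
\item[(v)] $\iota_2^*S_n\iota_2\to\kappa$ strongly, where $\kappa=(1-\eps^2)/(1+\eps^2)\in[0,1[$.
\end{description}
\end{lemma}
\begin{proof}
Let $g=\sum_{l=1}^nc_le_l$, and define
$$Cf(r)=\int_0^1g(r-r')f(r')\,dr',\qquad Vf(r)=\int_0^rg(r-r')f(r')\,dr'.$$
Then $C\ge0$, $s_l(C)=c_l$ and $V+V^*=C$. Since $c_l\sum_{j\le l}j^{-1}\le2\pi$, the norms $\|C\|_{(1)}$ are bounded in $n$.

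Let $p$ be the $1$-periodic function which equals $1-r$ on $]0,1[$. Almost everywhere on the unit square, $\chi_{\{r>r'\}}=(r-r')+p(r-r')$. Hence, denoting by $\mathsf r$ the multiplication by $r$,
$$V=[\mathsf r,C]+C',$$
where $C'$ is the periodic convolution with $gp$. The operator $C'$ commutes with $C$. Setting $c_m=0$ for $m\le0$, its eigenvalue on $e_m$ is
$$\frac{c_m}2+\frac i{2\pi}\sum_{l\ne m}\frac{c_l}{l-m}=i\eps+O(c_1)\qquad\textrm{for fixed }m .$$
We deduce that
\begin{equation}\label{Vfacts}
Ve_m\to i\eps\,e_m\quad\textrm{as }n\to\infty,\qquad V^*C+CV=C^2-[[\mathsf r,C],C].
\end{equation}

Now set
$$N=\begin{pmatrix}0&V\\V&0\end{pmatrix},\qquad\widehat S=(1+N)(1-N)^{-1},\qquad S_n=O\widehat SO^*,$$
where $O$ multiplies the first component by $e_{n^4}$ and leaves the second one unchanged. As $\|N+N^*\|=\|C\|\le1$, the operators $1\pm N$ and $1\pm V$ have inverses of norm at most $2$. These inverses are causal, because $V$ is a Volterra operator with bounded kernel. Moreover
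\begin{equation}\label{cayley}
\widehat S-1=2(1-N)^{-1}N,\qquad\widehat S^*\widehat S-1=2(1-N^*)^{-1}(N+N^*)(1-N)^{-1}.
\end{equation}
This proves the preliminary assertions and (i).

Using $(1-N)^{-1}=(1+N)(1-N^2)^{-1}$ and $N^2=V^2\oplus V^2$, we compute
\begin{align*}
\iota_1^*(\widehat S^*\widehat S-1)\iota_1&=2(1-V^{*2})^{-1}(V^*C+CV)(1-V^2)^{-1},\\
\iota_2^*\widehat S\iota_2&=2(1-V^2)^{-1}-1 .
\end{align*}
By \eqref{Vfacts}, every term of $V^*C+CV$ contains two factors $C$. So Lemma \ref{ideals} gives
$$\|\iota_1^*W_n\iota_1\|_{(\beta)}\le c\|C\|_{(\beta-1)}\|C\|_{(1)}\le c\|C\|^{2-\beta}\|C\|_{(1)}^\beta\to0,$$
which is (ii). By \eqref{Vfacts} and the uniform bound, $(1\pm V)^{-1}\to(1\pm i\eps)^{-1}$ strongly, and (v) follows.

Finally we use the formula $Vf(r)=\sum_lc_le_l(r)\int_0^re_{-l}f$. For $|m|>n^3$ it gives $\|Ve_m\|\le n/|m|$, while $Ce_m=0$. Writing $(1-N)^{-1}=1+(1-N)^{-1}N$ in the second identity of \eqref{cayley}, we get
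$$\|W_n\iota_1(1-\Pi_n)\|_\HS^2\le64\sum_{|m|>n^3}\frac{n^2}{m^2}\le\frac{128}n,$$
which is (iii). The same formula gives
$$\|V(e_{-n^4}\chi_I)\|\le n\min\{|I|,n^{-4}\}\le n^{-1}|I|^{1/2}.$$
By \eqref{cayley} this proves the estimate in (iv). The strong convergence follows, since step functions are dense and $\|S_n\|$ is bounded.
\end{proof}

\begin{proof}[Proof of Proposition \ref{loop}]
{\em Step 1: choice of the coefficients.} In case (I), the series $\sum_l\lambda_{dl}/l$ diverges for each integer $d\ge1$. Hence there are integers $d_n\to\infty$ such that $\sum_{l\le n}\lambda_{d_nl}/l\to\infty$. We take $\eps=1$ and $c_l=\eta_n\lambda_{d_nl}$ for $l\le n$, where the normalizing factor $\eta_n$ tends to $0$. In case (II) we take $\eps=\delta/(80\pi)$ and $c_1=\dots=c_n=2\pi\eps/\sum_{j\le n}j^{-1}$.

{\em Step 2: choice of a subsequence.} Let $\{\xi_j\}$ be dense in $\cV\oplus\cV$, and let $\delta'\in\,]0,1/8]$. We choose $n_1<n_2<\dots$ recursively, and set
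$$\Theta_0=1,\qquad\Theta_k=S_{n_k}\Theta_{k-1},\qquad\Theta_k\xi_j=(f_{k,j},g_{k,j}),\qquad D_k=(1-\Pi_k')\,\iota_2^*W_{n_k}\iota_1\Pi_{n_k}.$$
Here $\Pi'_k$ is the orthogonal projection onto the sum of the ranges of $D_1,\dots,D_{k-1}$, which has finite dimension. We take $n_k$ so large that $\Pi_{n_k}$ is orthogonal to $\Pi_{n_1},\dots,\Pi_{n_{k-1}}$ and that each of the following numbers is at most $2^{-k}\delta'$:
\begin{gather}
n_k^{-1},\qquad\|W_{n_k}\|,\label{ch1}\\
\|(S_{n_k}-1)\iota_1f_{k-1,j}\|,\qquad\|(\iota_2^*S_{n_k}\iota_2-\kappa)g_{k-1,j}\|\qquad(j\le k),\label{ch2}\\
\|\iota_1^*W_{n_k}\iota_1\|_{(\beta)},\qquad\|\Theta_{k-1}^*W_{n_k}\Theta_{k-1}-W_{n_k}\|_\HS,\qquad\|\iota_2^*W_{n_k}\iota_1-D_k\|_\HS .\label{ch3}
\end{gather}
This is possible by Lemma \ref{blocks}. For the last two numbers we use that $\|W_n\|\to0$ and that $\Theta_{k-1}-1$ and $\Pi_k'$ are fixed Hilbert--Schmidt operators. In case (I) we also require $d_{n_k}\ge2^{k+1}$ and $8\eta_{n_k}\le2^{-k}\delta$, so that
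\begin{equation}\label{ch4}
s_l(D_k)\le2^{-k}\delta\,\lambda_{2^kl}\qquad\forall l\ge1.
\end{equation}

{\em Step 3: the infinite product.} By \eqref{ch1}, all products of consecutive operators $S_{n_k}$ have norm at most $2$. Moreover $\Theta_k^*\Theta_k$ converges in norm to $1+W$, where
$$W=\sum_{k\ge1}\Theta_{k-1}^*W_{n_k}\Theta_{k-1},\qquad\|W\|\le\tfrac12 .$$
By \eqref{ch2} we have for $k\ge j$
$$\|g_{k,j}\|\le\kappa\|g_{k-1,j}\|+2^{-k},\qquad\|\Theta_k\xi_j-\Theta_{k-1}\xi_j\|\le2^{-k}+3\|g_{k-1,j}\|.$$
Since $\kappa<1$, both sequences are summable in $k$. Hence $\Theta_k$ converges strongly, and the second component of the limit vanishes. We regard the limit as an operator $\Theta:\cV\oplus\cV\to\cV$. It is causal, and $\Theta^*\Theta=1+W$. The anticausal operators $(\Theta_k^*)^{-1}=\Theta_k(\Theta_k^*\Theta_k)^{-1}$ converge strongly to $\Theta':=\Theta(1+W)^{-1}$, which is therefore anticausal. Both $\Theta$ and $\Theta'$ have norm at most $2$, and
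$$\Theta^*\Theta'=1,\qquad\Theta-\Theta'=\Theta'W.$$
We define
$$X_0=\Theta\iota_1,\qquad Y_0=\Theta'\iota_1,\qquad Y_1=\Theta'\iota_2,\qquad D=\sum_{k\ge1}D_k .$$
Then $Y_1$ is injective, the two identities in \eqref{loopeq} hold, and
$$X_0-Y_0-Y_1D=Y_0\,\iota_1^*W\iota_1+Y_1(\iota_2^*W\iota_1-D).$$
By \eqref{ch3} the $(\beta)$-norm of this operator is at most $c\delta'$. So \eqref{loopeq} holds if $\delta'$ is small.

From the identity $\Theta_k-1=\sum_{j\le k}S_{n_k}\cdots S_{n_{j+1}}(S_{n_j}-1)$ we get
$$\omega(X_0-1,h)\le2\sum_{j\ge1}\ \sup_{|I|=h}h^{-1/2}\|(S_{n_j}-1)\iota_1\chi_I\|.$$
The $j$-th term is at most $4/n_j\le2^{-j}$ by Lemma \ref{blocks}(iv), and it tends to $0$ with $h$ because $S_{n_j}-1$ is compact. Thus $X_0-1$ has no feedthrough.

{\em Step 4: the size of $D$.} In case (I), fix $n$. By \eqref{ch4}, $D_k$ is within $2^{-k}\delta\lambda_n$ of an operator of rank at most $\lceil2^{-k}n\rceil-1$. The sum of these ranks is less than $n$, so $s_n(D)\le\delta\lambda_n$.

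In case (II), the $D_k$ have mutually orthogonal ranges, and $\|D_k\|\le16\pi\eps/\log n_k$. For the frequencies $m$ selected by $\Pi_{n_k}$ we have $\log(2+|m|)\le5\log n_k$. Hence
$$\|Df\|^2=\sum_k\|D_k\Pi_{n_k}f\|^2\le(80\pi\eps)^2\sum_k\|\Pi_{n_k}\varrho f\|^2\le\delta^2\|\varrho f\|^2 .$$
\end{proof}

\subsection{Proof of Theorem \ref{nonunique}}
The following proposition, valid for any admissible system, produces exact solutions from approximate ones.

\begin{proposition}\label{correct}
For each $\beta\in\,]1,2[$ there is $\delta_0>0$, depending only on $\beta$, with the following property. Let $M=0$, $a\in[0,T[$, and let $\ell$ be the restriction of $P_T^{1/2}L_T$ to $\cU_a$. Let $X_0,Y_0\in\cL(\cU_a)$ and $Z_0\in\cL(H,\cU_a)$. Assume that $X_0$ is causal, $X_0-1$ has no feedthrough, $Y_0$ is anticausal, $\|Y_0\|\le2$, $X_0^*Y_0=1$, $X_0^*Z_0=0$, and
\begin{gather}
\|\ell\|+\|\ell^*\ell\|_{(\beta)}<\delta_0,\label{sm1}\\
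\|Z_0\|+\|Z_0\ell\|_{(1)}+\|Z_0\ell-X_0+Y_0\|_{(\beta)}<\delta_0 .\label{sm2}
\end{gather}
Then there is $\zeta\in\cL(H,\cU_a)$ such that, with $Z=Z_0+Y_0\zeta$,
\begin{equation}\label{Qwild}
Q(s)=U(T,s)^*P_T^{1/2}(1-Z^*E_s^+Z)P_T^{1/2}U(T,s)
\end{equation}
is a solution of \eqref{IRE} on $[a,T]$. It satisfies the fundamental identity there, and
\begin{equation}\label{gainwild}
B^*Q(\cdot)U(\cdot,s)x=E_s^+ZP_T^{1/2}U(T,s)x .
\end{equation}
\end{proposition}
\begin{proof}
Consider the Banach space of those $\zeta\in\cL(H,\cU_a)$ for which $[\zeta]:=\|\zeta\|+\|\zeta\ell\|_{(\beta)}$ is finite. Set
$$G_\zeta=Z_0\ell-X_0+Y_0+Y_0\zeta\ell,\qquad\Phi(\zeta)=\ell^*-(\cT G_\zeta)^*(Z_0+Y_0\zeta).$$
By Lemma \ref{ideals}, for arbitrary $G$ and $Z$,
$$[(\cT G)^*Z]\le c\|\cT G\|_{(\beta-1)}\big(\|Z\|+\|Z\ell\|_{(1)}\big)\le c\|G\|_{(\beta)}\big(\|Z\|+\|Z\ell\|_{(1)}\big).$$
On the ball $[\zeta]\le2\delta_0$ we therefore have $[\Phi(\zeta)]\le\delta_0+c\delta_0^2$, and $\Phi$ has Lipschitz constant at most $c\delta_0$. For small $\delta_0$ there is a fixed point $\zeta$ in this ball, and $Z=Z_0+Y_0\zeta$ satisfies $\|Z\|\le5\delta_0\le1$.

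Let $X=X_0+\cT G_\zeta$. Then $F=X-1$ is causal and has no feedthrough. Since $X_0^*Z=\zeta$, the equation $\zeta=\Phi(\zeta)$ means that
\begin{equation}\label{XZ}
X^*Z=\ell^*.
\end{equation}
Moreover $Z\ell-X=-Y_0+(G_\zeta-\cT G_\zeta)$ is anticausal.

Set $\Psi_s=E_s^+ZP_T^{1/2}U(T,s)$. The first identity in \eqref{PsiF} is clear. The second one holds on $\cU_a$, because
$$\Psi_tL_t=E_t^+Z\ell E_t^-=E_t^+XE_t^-=E_t^+FE_t^-.$$
The operator $\Lambda(s)-\Psi_s^*\Psi_s$ is given by \eqref{Qwild}. It is weakly continuous, and it is non-negative since $\|Z\|\le1$. Finally, by \eqref{XZ},
$$E_s^+X^*\Psi_s=E_s^+X^*ZP_T^{1/2}U(T,s)=E_s^+L_T^*P_TU(T,s)=b_s .$$
The conclusion follows from Lemma \ref{gainlemma}(ii), applied on $[a,T]$.
\end{proof}

We can now prove Theorem \ref{nonunique}. We first choose $\beta$, $a$, a small $\delta$, and operators $X_0,Y_0,Y_1,D$ as in Proposition \ref{loop}, in such a way that \eqref{sm1} holds and
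\begin{equation}\label{douglas}
\|D\|_{(1)}\le c\delta,\qquad\|DR^*z\|\le c\sqrt\delta\,\|P_T^{1/2}z\|_H\quad\forall z\in H .
\end{equation}
Here $R$ is given by Lemma \ref{wavelemma}, and from now on $c$ does not depend on $\delta$.

\medskip
{\em Case} (a). Fix $\beta\in\,]1,2[$ and $a$ as in Lemma \ref{wavelemma}. Set $\lambda_n=\min\{\sqrt{\sigma_n},1/\log(en)\}$. Then $\sum\lambda_n/n=\infty$. This is clear if $\lambda_n=\sqrt{\sigma_n}$ for all large $n$. Otherwise $\lambda_n=1/\log(en)$ for infinitely many $n$, and for large such $n$ we have $\sum_{\sqrt n\le m\le n}\lambda_m/m\ge1/3$.

Apply Proposition \ref{loop} with condition (I). Choose an infinite orthonormal sequence $\{z_n\}$ in $H$ such that $\|DR^*z\|^2=\sum s_n(DR^*)^2|\langle z,z_n\rangle_H|^2$ for all $z$, and define
$$P_T=\delta\sum_{n\ge1}\lambda_n^2\,\langle\cdot,z_n\rangle_H\,z_n .$$
Then $P_T\ne0$ and $s_n(P_T)\le\sigma_n$. Since $s_n(DR^*)\le\delta\|R\|\lambda_n$, \eqref{douglas} holds. Moreover $s_n(\ell)\le c\sqrt\delta/\log(en)$, so \eqref{sm1} holds for small $\delta$.

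\medskip
{\em Case} (b). Fix $\beta$ with $1<\beta<\min\{\gamma,2\}$. As $a\to T^-$, the norm of $\ell^*\ell=E_a^+KE_a^+$ tends to $0$, while its $(\gamma)$-norm stays bounded. By Lemma \ref{ideals} we can fix $a$ such that \eqref{sm1} holds and Lemma \ref{wavelemma} applies. Apply Proposition \ref{loop} with condition (II). Then $\|D\|_{(1)}\le\delta\|\varrho\|_{(1)}$, and by \eqref{logest} and the lower bound on $P_T$,
$$\|DR^*z\|\le\delta\|\varrho R^*z\|\le c\delta\,\|P_T^{1/2}z\|_H .$$
Thus \eqref{douglas} holds again.

\medskip
The rest of the proof is common to the two cases. In both of them $\|P_T\|_\omega<\infty$, so $P$ is a solution by Theorem \ref{unique}(a). By \eqref{douglas} there is $Z_1\in\cL(H,L^2(a,T))$ such that $Z_1P_T^{1/2}=DR^*$ and $\|Z_1\|\le c\sqrt\delta$. Set
$$\widetilde X_0=1+\iota(X_0-1)\iota^*,\qquad\widetilde Y_0=1+\iota(Y_0-1)\iota^*,\qquad Z_0=\iota Y_1Z_1 .$$
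As $\iota$ is an isometry which commutes with the projections $E_I$, these operators satisfy the structural assumptions of Proposition \ref{correct}. On $\cU_a$ we have $Z_0\ell=\iota Y_1DR^*L_T$, so that $\|Z_0\ell\|_{(1)}\le c\delta$ and
$$Z_0\ell-\widetilde X_0+\widetilde Y_0=\iota(Y_1D-X_0+Y_0)\iota^*+\iota Y_1D(R^*L_T-\iota^*).$$
By \eqref{loopeq} and Lemma \ref{wavelemma}, the $(\beta)$-norm of the last operator is at most $c\delta$. Hence \eqref{sm2} holds for a small $\delta$, which we now fix.

Choose $Z'\in\cL(H,L^2(a,T))$ of rank one with $Z'P_T^{1/2}\ne0$. For all sufficiently small real $\theta$, the operator $Z_0^\theta=\iota Y_1(Z_1+\theta Z')$ still satisfies $\widetilde X_0^*Z_0^\theta=0$ and the strict inequality \eqref{sm2}. Proposition \ref{correct} gives a solution $Q_\theta$ on $[a,T]$. The operator $1-\widetilde Y_0\widetilde X_0^*$ annihilates the range of $\widetilde Y_0$ and fixes that of $Z_0^\theta$. So \eqref{gainwild} yields
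$$(1-\widetilde Y_0\widetilde X_0^*)\,B^*Q_\theta(\cdot)U(\cdot,a)x=\iota Y_1(Z_1+\theta Z')P_T^{1/2}U(T,a)x\qquad\forall x\in H.$$
Since $\iota Y_1$ is injective and $U(T,a)$ is unitary, different values of $\theta$ give different solutions.

It remains to extend $Q_\theta$ to $[0,a]$. Since $0\le Q_\theta(a)\le\Lambda(a)$, the operator $Q_\theta(a)$ lies in the Macaev ideal. On $[0,a]$ we define $Q_\theta$ as the optimal cost operator for the horizon $a$ and the final weight $Q_\theta(a)$. By Theorem \ref{unique}(a), it satisfies the fundamental identity for that problem. Thus the gain exists along every state, on each of the two intervals. Adding the two identities we obtain \eqref{FI} on $[0,T]$, and in particular \eqref{IRE}.

Finally, $Q_\theta$ is norm continuous by \eqref{Qwild} and \eqref{PsiP}. Indeed $P_T^{1/2}$ and $Q_\theta(a)$ are compact, while $E_s^+$, $e^{sA}$ and $e^{sA^*}$ are strongly continuous in $s$. \qed

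\section*{Appendix}
\appendix
\section{Proof of Lemma \ref{gainlemma}}\label{A}
Fix $s$, $x$ and $u\in\cU_s$, and let $y$ be the corresponding state. For $t\in[s+h,T]$ put $I=[t-h,t]$ and
$$z=\Psi_sx+Xu,\qquad z^t=\Psi_sx+XE_t^-u .$$
By causality, $E_Iz^t=E_Iz$. We compute the two parts of $E_IL_t^*Q(t)y(t)$.

For $r\ge t$ we have $U(r,t)y(t)=U(r,s)x+L_rE_t^-u$ and $U(r,t)L_tE_I=L_rE_I$. For $r\le t-h$ we have $L_rE_I=0$. Hence the definitions of $\Lambda$, $b_s$ and $K$ give
$$E_IL_t^*\Lambda(t)y(t)=E_I(b_sx+KE_t^-u)-\int_IE_IL_r^*M(r)y(r)\,dr .$$
The last integral is $O(h)$ in $\cU$, uniformly in $t$. Next, \eqref{PsiF} gives $\Psi_ty(t)=E_t^+z^t$ and $E_IL_t^*\Psi_t^*=E_IF^*E_t^+$. Since $E_IF^*E_{t-h}^-=0$, we get
$$E_IL_t^*\Psi_t^*\Psi_ty(t)=E_IF^*E_t^+z^t=E_IF^*z^t-E_IF^*E_Iz .$$
Subtracting, we obtain
\begin{equation}\label{local}
E_IL_t^*Q(t)y(t)=E_I(b_sx+KE_t^-u-F^*z^t)+E_IF^*E_Iz+O(h).
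\end{equation}
By \eqref{Bh}, $B_h(t)^*Q(t)y(t)$ is the mean value over $I$ of the function \eqref{local}. The mean value of the last term is $O(h^{1/2})$. That of the middle term has norm
$$\sup_{\|v\|_U\le1}h^{-1}|\langle E_Iz,F(\chi_Iv)\rangle_{\cU}|\le\omega(F,h)\,h^{-1/2}\|E_Iz\| .$$
As a function of $t$, this has $L^2$ norm at most $\omega(F,h)\|z\|$, which tends to $0$. The interval $[s,s+h]$ is negligible by \eqref{edge}. So only the first term on the right of \eqref{local} contributes to the limit.

If $u=0$, that term is $E_I(b_s-F^*\Psi_s)x$. The moving averages of an $L^2$ function converge to it in $L^2$, and (i) follows.

Now assume \eqref{key}. By \eqref{PsiF} and \eqref{bid},
$$E_t^+X^*XE_t^-=E_t^+X^*E_t^+XE_t^-=E_t^+X^*\Psi_tL_t=b_tL_t=E_t^+KE_t^- .$$
Thus the selfadjoint operator $S=X^*X-1-K$ commutes with every $E_I$. For $v\in U$, the interval function $I\mapsto\langle S\chi_Iv,\chi_Iv\rangle_{\cU}$ is then additive. It is also $o(|I|)$, uniformly in $I$, because $F$ and $K$ have no feedthrough. Therefore it vanishes. So the quadratic form of $S$ vanishes on step functions, and $X^*X=1+K$.

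It follows that $E_I(b_sx+KE_t^-u)=E_I(X^*z^t-u)$. The first term on the right of \eqref{local} is then $E_I(z^t-u)=E_I(z-u)$. Hence $B^*Qy$ exists and equals $z-u=\Psi_sx+Fu$. Finally, by \eqref{expand} and \eqref{key},
\begin{align*}
J_s(x,u)&=\langle\Lambda(s)x,x\rangle_H+2\,{\rm Re}\,\langle\Psi_sx,Xu\rangle_{\cU}+\|Xu\|^2\\
&=\langle Q(s)x,x\rangle_H+\|\Psi_sx+Xu\|^2,
\end{align*}
which is \eqref{FI}. \qed

\section{Proof of Lemma \ref{wavelemma}}\label{B}
We use the trace theorem of \cite{LLT}. It states that if $\phi$ vanishes on $\partial\Omega$, has Cauchy data in $H_0^1(\Omega)\times L^2(\Omega)$, and $\phi_{tt}-\Delta\phi\in L^2(]a,T[\times\Omega)$, then the outer normal derivative $\partial_\nu\phi$ belongs to $L^2(]a,T[\times\partial\Omega)$ and depends continuously on these data. When $\phi_{tt}=\Delta\phi$, Green's formula gives
\begin{equation}\label{adj}
L_T^*\big(\phi_t(T),-{\cal A}\phi(T)\big)=\partial_\nu\phi|_{\Gamma_0}.
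\end{equation}

Let $d(\xi)$ be the distance of $\xi\in\Omega$ from $\partial\Omega$, and choose $\tau>0$ so small that $\{d\le3\tau\}$ is a smooth collar of the boundary. Solving an ordinary differential equation along the normals and cutting off, we find $\alpha\in C^\infty(\overline\Omega)$, supported in $\{d\le2\tau\}$, such that
$$\alpha=u_0\ \textrm{ on }\partial\Omega,\qquad2\nabla d\cdot\nabla\alpha+\alpha\Delta d=0\ \textrm{ in }\{d\le\tau\}.$$
Let $T-a\le\tau$. For $f\in L^2(a,T)$, extended by zero to $\mathbb R$, define
$$\psi(t,\xi)=-\frac{\alpha(\xi)}2\int_{t-d(\xi)}^{t+d(\xi)}f(r)\,dr,\qquad Rf=\big(\psi_t(T),-{\cal A}\psi(T)\big).$$
Then $R\in\cL(L^2(a,T),H)$.

Suppose first that $f\in C_c^\infty(]a,T[)$. On the boundary we have $\psi=0$ and $\partial_\nu\psi=fu_0$. If $t\in[a,T]$ and $d>\tau$, then $f(t\pm d)=0$. Together with the equation for $\alpha$, this gives
$$\psi_{tt}-\Delta\psi=\frac{\Delta\alpha}2\int_{t-d}^{t+d}f(r)\,dr\qquad\textrm{in }]a,T[\times\Omega .$$
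The right-hand side depends on $f$ through an integral operator with bounded kernel, which is Hilbert--Schmidt. Let $\phi$ solve the homogeneous Dirichlet problem with the same Cauchy data as $\psi$ at $t=T$. By \eqref{adj},
$$E_a^+L_T^*Rf-\iota f=\partial_\nu(\phi-\psi)|_{\Gamma_0}.$$
By the trace theorem, this is a bounded linear function of $\psi_{tt}-\Delta\psi$. By density, $E_a^+L_T^*R-\iota$ is a Hilbert--Schmidt operator, and so is its adjoint.

It remains to prove \eqref{logest}. If $f\in H^1(a,T)$, its extension by zero lies in $H^{1/4}(\mathbb R)$. Hence
$$\psi_t(T)\in H^{1/4}(\Omega)=D({\cal A}^{1/8}),\qquad\psi(T)\in H^{5/4}(\Omega)\cap H^1_0(\Omega)=D({\cal A}^{5/8}),$$
and $\||A|^{1/4}Rf\|_H\le c\|f\|_{H^1(a,T)}$. For $f\in L^2(a,T)$ and $\lambda\ge1$, let $f_\lambda$ be the part of the Fourier series of $f$ with $|m|\le\lambda$. Then $\|f_\lambda\|_{H^1}\le c\lambda\|f\|$, so that
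$$\|\chi_{]\lambda^8,\infty[}(|A|)Rf\|_H\le c\|f-f_\lambda\|+\lambda^{-2}\||A|^{1/4}Rf_\lambda\|_H\le c\|f-f_\lambda\|+c\lambda^{-1}\|f\| .$$
We square this inequality, multiply it by $\lambda^{-1}\log\lambda$ and integrate over $]1,\infty[$. By the spectral theorem and Fubini's theorem we obtain
$$\|\log(2+|A|)Rf\|_H\le c\|\varrho^{-1}f\|$$
for all $f$ in the range of $\varrho$. Thus $S=\log(2+|A|)R\varrho$ is bounded. Since $\varrho R^*=S^*\log^{-1}(2+|A|)$, estimate \eqref{logest} follows. \qed

\end{document}
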